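\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\GD}{\mathsf{GD}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\Test}{\mathsf{Test}}

\title{User-level Differentially Private Stochastic Convex Optimization:\\
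A Short Proof of the Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Asi and Liu~\cite{AL24} that stochastic convex optimization under user-level differential privacy can be solved at the optimal rate in polynomial time, with non-smooth losses and logarithmically many users. The known proofs run the sparse vector technique throughout the optimization and couple randomly filtered sets of users in every round. We give a short, self-contained proof that needs neither device, and that uses no smoothing or localization. We run noisy gradient descent with a weighted mean of the users' gradients, and test the trajectory once, after it is complete. One comparison of stopped trajectories then proves both privacy and accuracy. The proof also covers strongly convex losses, and it lowers the number of users to $O(\log(2/\delta)/\eps)$.
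\end{abstract}

\section{Introduction}

In differentially private stochastic convex optimization (DP-SCO), a private algorithm receives samples from an unknown distribution $\calP$ and must approximately solve
\begin{equation*}
  \min_{\theta\in\Theta}\ L_\calP(\theta):=\E_{z\sim\calP}[\ell(\theta;z)],
\end{equation*}
where $\Theta\subset\R^d$ and the losses $\ell(\cdot;z)$ are convex. When each of $n$ people contributes one sample, the optimal excess risk is about $1/\sqrt n+\sqrt d/(n\eps)$~\cite{BFTT19}.

User-level privacy lets each person contribute $m$ samples and protects all of them together. Levy et al.~\cite{LSA21} began the study of DP-SCO in this model. They observed that a user's average gradient is typically within about $1/\sqrt m$ of the population gradient, so that less noise should suffice. The optimal rate turns out to be $1/\sqrt{nm}+\sqrt d/(n\sqrt m\,\eps)$. Bassily and Sun~\cite{BS23} attained it for smooth losses with $n\gtrsim\sqrt d/\eps$ users and a restricted range of $m$. Ghazi et al.~\cite{GKK23} handled non-smooth losses and few users, at the cost of super-polynomial time and a worse dependence on $\eps$.

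Asi and Liu~\cite[Theorem~4.1]{AL24} removed all of these restrictions. Their proof has several layers. In each round, AboveThreshold~\cite{DR14} checks that the users' gradients are concentrated, and a random filter discards outliers. Privacy requires coupling the filtered sets on neighboring datasets, conditionally on the history of the checks. Accuracy requires a conversion from approximate to pure privacy, randomized smoothing, and an analysis of SGD for smooth functions. We show that all of these layers can be dropped.

\subsection{Contributions and Technical Overview}

We prove the guarantee of~\cite[Theorem~4.1]{AL24} for a stripped-down algorithm (Theorem~\ref{thm:convex}). Up to absolute constants, the assumptions, the excess risk including its logarithms, and the running time are all at least as good as theirs. A change of step sizes gives their strongly convex result as well (Theorem~\ref{thm:strong}). Apart from elementary probability and convexity, the only fact we use without proof is McDiarmid's inequality. Table~\ref{tab:comp} compares the available proofs.

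\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|p{3.6cm}|}
\hline
 & \textbf{Number of Users} & \textbf{Filter} & \textbf{Test} & \textbf{Further Tools}\\
\hline
\cite{AL24} & $\log(nmd/\delta)/\eps$ & random & every round & smoothing, conversion to pure DP\\
\hline
\cite{LLA24} & $(\log(nmd/\delta)/\eps)^{1+o(1)}$ & random & every round & smoothing, acceleration, subsampling, localization\\
\hline
\cite{Low26} & $\mathrm{polylog}/\eps$ & random & every round & clipping, localization\\
\hline
\textbf{This work} & $\log(2/\delta)/\eps$ & deterministic & once & none\\
\hline
\end{tabular}
\caption{Proofs of the optimal rate in polynomial time with few users. The last column omits what all of them need: Gaussian composition, concentration, and convergence and generalization bounds. The extra tools also buy speed in~\cite{LLA24} and tolerance of heavy tails in~\cite{Low26}.}
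\label{tab:comp}
\end{table}

At each point $\theta$ we average the users' gradients with deterministic weights that vanish on outliers. Let $\tau\approx1/\sqrt m$. The total weight $W(\theta)$ has constant sensitivity, and wherever $W(\theta)\ge n/2$ the weighted mean has sensitivity $O(\tau/n)$. The difficulty is to certify this condition privately at $T$ adaptively chosen points, with $T$ far larger than $n$.

Our main observation is that nothing has to be certified during the run. We complete the run and compare the single number $\min_t W(\theta_t)$ with a noisy threshold in $[n/2,n]$. If it falls short, we discard everything. The test might look circular, since the path being tested is not private. However, the path \emph{cut at its first point with $W<n/2$} is distributed almost like the path on a neighboring dataset, cut by the same rule (Lemma~\ref{lem:cut}). The output depends only on the cut path and the threshold, and privacy follows.

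The same lemma gives accuracy. A path computed without user $i$ is independent of that user's data, so it rarely visits a point where user $i$ is an outlier. By the lemma, the real cut path rarely does either. With high probability, then, every weight equals $1$ and the algorithm is ordinary noisy gradient descent.

Finally, noisy gradient descent needs no smoothing here. With step size $\eta$ and Lipschitz constant $G$, non-smoothness adds $\eta G^2/2$ to the optimization error. This is smaller than the generalization bound that we pay in any case.

\subsection{Related Work}

The closest work is~\cite{AL24}, whose overall plan we keep: filter the users' gradients, show that the filter is inactive on i.i.d.\ data, and bound the population risk by stability. Using privacy to obtain concentration at adaptive iterates is an idea of~\cite{BS23,AL24}. The later algorithms of Lowy, Liu and Asi~\cite{LLA24} and of Lowy~\cite{Low26} retain both AboveThreshold and the random filter. We do not recover the running time of the former or the heavy-tailed bounds of the latter.

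The random filter originates in FriendlyCore~\cite{TCK22}. Its deterministic counterpart, a weighted average guarded by a test with bounded noise, is due to Ashtiani and Liaw~\cite{AshL22}, who use it to aggregate non-private estimates. Lemma~\ref{lem:weights} is a variant of their analysis. Testing before releasing goes back to Dwork and Lei~\cite{DL09}. It has been applied to each step of SGD~\cite{WMW22}, and to the data-dependent privacy loss of a whole mechanism before that mechanism is run~\cite{RZW23}. Our contribution is the single test on the realized trajectory, together with the double use of Lemma~\ref{lem:cut}. The proof of that lemma is an ``identical until bad'' argument of the kind used in cryptography~\cite{BR06}.

The optimization arguments are known, and we reprove them in the form we need. The stability bound for non-smooth losses is due to Bassily, Feldman, Guzm\'an and Talwar~\cite{BFGT20}, the passage from stability to generalization to~\cite{BE02}, and the averaging scheme for strongly convex losses to~\cite{LSB12}.

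\section{Preliminaries}
\label{sec:prelim}

The domain $\Theta\subset\R^d$ is closed and convex with diameter $R$, and $\Pi$ is the Euclidean projection onto it. Each loss $\ell(\cdot;z)$, $z\in\calZ$, is convex and $G$-Lipschitz on $\Theta$, and $\nabla\ell(\theta;z)$ is a fixed measurable choice of subgradient of norm at most $G$. In~\cite{AL24} the losses are convex and $G$-Lipschitz on a neighborhood of $\Theta$, which makes this norm bound automatic.

A dataset is $\calD=(Z_1,\dots,Z_n)$, where user $i$ holds $Z_i\in\calZ^m$. It has $N:=nm$ items, and $L_\calD$ is their average loss. We write $\nabla L(\theta;Z_i)$, $\nabla L_\calD(\theta)$ and $\nabla L_\calP(\theta)$ for the averages of $\nabla\ell(\theta;z)$ over $Z_i$, over $\calD$ and over $z\sim\calP$. We fix a minimizer $\theta^\star$ of $L_\calP$ on $\Theta$. Logarithms are natural.

\subsection{Differential Privacy}

\begin{definition}[User-level differential privacy]
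Two datasets are \emph{neighbors} if they agree on all users but one. An algorithm $\mathcal M$ is user-level $(\eps,\delta)$-DP if
$\Pr[\mathcal M(\calD)\in\calO]\le e^\eps\Pr[\mathcal M(\calD')\in\calO]+\delta$
for all neighbors $\calD,\calD'$ and all events $\calO$.
\end{definition}

A variable $\xi\sim\Lap(b)$ has density $e^{-|x|/b}/(2b)$. Thus $\Pr[|\xi|>u]=e^{-u/b}$, and shifting $\xi$ by $a$ changes the probability of any event by a factor of at most $e^{|a|/b}$.

Fix a starting point $\theta_1\in\Theta$, step sizes $\eta_1,\dots,\eta_T$ and a noise level $\sigma$. For a measurable vector field $g:\Theta\to\R^d$, let $\GD(g)$ be the random path $(\theta_1,\dots,\theta_T)$ generated by
\begin{equation}
\label{eq:gd}
  \theta_{t+1}=\Pi\big(\theta_t-\eta_t(g(\theta_t)+\nu_t)\big),
  \qquad \nu_1,\dots,\nu_T\sim\calN(0,\sigma^2I_d)\text{ independent}.
\end{equation}
All paths are driven by the same $\nu_t$, which are independent of the data. The point $\theta_{T+1}$ appears only in the analysis. We use the standard composition bound for Gaussian mechanisms in the following form, proved in Appendix~\ref{app:gauss}.

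\begin{lemma}[Gaussian composition, \cite{BS16}]
\label{lem:gauss}
Suppose $\|h(\theta)-g(\theta)\|\le\Delta$ for all $\theta\in\Theta$, and let $\rho=\Delta\sqrt T/\sigma$. For every $\delta_0\in(0,1)$ and every event $\calO$,
\[
  \Pr[\GD(h)\in\calO]\le e^{\rho^2/2+\rho\sqrt{2\log(1/\delta_0)}}\,\Pr[\GD(g)\in\calO]+\delta_0 .
\]
\end{lemma}

\subsection{Concentration at a Fixed Point}

\begin{lemma}
\label{lem:conc}
For fixed $\theta\in\Theta$, $s>0$ and $Z\sim\calP^m$,
\[
  \Pr\Big[\|\nabla L(\theta;Z)-\nabla L_\calP(\theta)\|>(1+\sqrt{2s})\,G/\sqrt m\Big]\le e^{-s}.
\]
\end{lemma}

\begin{proof}
McDiarmid's inequality~\cite{McD89} states that if $F$ is a function of $m$ independent variables, each of which can change it by at most $c$, then $\Pr[F>\E F+u]\le e^{-2u^2/(mc^2)}$. Let $F$ be the norm above. Then $c=2G/m$ and $\E F\le(\E F^2)^{1/2}\le G/\sqrt m$. Take $u=G\sqrt{2s/m}$.
\end{proof}

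\section{Adaptive Mean Estimation with a Single Test}
\label{sec:mean}

This section builds a private algorithm that, on i.i.d.\ data, almost always outputs the path $\GD(\nabla L_\calD)$ with noise proportional to $1/\sqrt m$. Convexity of the losses is not used here. Let $0<\eps<10$ and $0<\delta<1$, and assume
\begin{equation}
\label{eq:users}
  n\ge 32\Big(1+\frac{\log(4/\delta)}{\eps}\Big).
\end{equation}
For the rest of the paper we set
\begin{equation}
\label{eq:params}
  T=N^2,\qquad \delta_0=\frac{\delta}{N^2},\qquad
  \tau=8G\sqrt{\frac{\log N}{m}},\qquad
  \sigma=\frac{80\,\tau\sqrt{T\log(1/\delta_0)}}{n\eps}.
\end{equation}

Given $\calD$ and $\theta$, let $q_i=\nabla L(\theta;Z_i)$, and let $f_i$ be the number of $j\in\{1,\dots,n\}$ with $\|q_i-q_j\|\le\tau$. Define the weights, their total, and the weighted mean by
\begin{equation}
\label{eq:weights}
  w_i=\max\Big\{0,\frac{3f_i}{n}-2\Big\}\in[0,1],\qquad
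  W_\calD(\theta)=\sum_{i=1}^n w_i,\qquad
  g_\calD(\theta)=\frac{1}{W_\calD(\theta)}\sum_{i=1}^n w_iq_i ,
\end{equation}
with $g_\calD(\theta)=0$ when $W_\calD(\theta)=0$.

\begin{algorithm}[ht]
\caption{Noisy gradient descent with one final test}
\label{alg:test}
\textbf{Input:} Dataset $\calD$, privacy parameters $(\eps,\delta)$, starting point $\theta_1$, step sizes $\eta_1,\dots,\eta_T$\;
Compute the path $\pi_\calD:=\GD(g_\calD)=(\theta_1,\dots,\theta_T)$\;
Draw $\xi\sim\Lap(8/\eps)$, and let $K$ be $3n/4+\xi$ clipped to the interval $[n/2,n]$\;
\textbf{Return} $\pi_\calD$ if $\min_{t\le T}W_\calD(\theta_t)\ge K$, and $\bot$ otherwise\;
\end{algorithm}

\begin{theorem}
\label{thm:test}
Assume~\eqref{eq:users}. For any fixed starting point and step sizes, Algorithm~\ref{alg:test} is user-level $(\eps,\delta)$-DP. If the items of $\calD$ are i.i.d.\ from $\calP$, then its output equals $\GD(\nabla L_\calD)$ with probability at least $1-150/N$.
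\end{theorem}

The two claims are Propositions~\ref{prop:privacy} and~\ref{prop:utility} below. We begin with the effect of one user at one point.

\begin{lemma}
\label{lem:weights}
For all neighbors $\calD,\calD'$ and all $\theta\in\Theta$, we have $|W_\calD(\theta)-W_{\calD'}(\theta)|\le4$. If $W_\calD(\theta)\ge n/2$, then also $\|g_\calD(\theta)-g_{\calD'}(\theta)\|\le20\tau/n$.
\end{lemma}

\begin{proof}
Say the datasets differ in user $1$. Drop $\theta$ from the notation and use primes for $\calD'$. For $i\ge2$ we have $|f_i-f_i'|\le1$. Hence $\sum_{i\ge2}|w_i-w_i'|\le3$ and $|W-W'|\le4$.

Call a gradient \emph{active} if it has positive weight in at least one of the two datasets. An active gradient is within $\tau$ of more than $2n/3-1\ge(n-1)/2$ of the shared gradients $q_2,\dots,q_n$. So any two active gradients are within $\tau$ of a common $q_j$, and therefore within $2\tau$ of each other.

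If $W\ge n/2>4$, then $W'>0$ and $g'$ is a convex combination of active gradients. Thus every active gradient is within $2\tau$ of $g'$. Since $\sum_iw_i'(q_i'-g')=0$,
\[
  W\,(g-g')=w_1(q_1-g')-w_1'(q_1'-g')+\sum_{i\ge2}(w_i-w_i')(q_i-g').
\]
Only active gradients have nonzero coefficients on the right, so its norm is at most $(1+1+3)\cdot2\tau$. Divide by $W\ge n/2$.
\end{proof}

For a path $\pi=(\theta_1,\dots,\theta_T)$, let $\cut_\calD(\pi)$ be its prefix up to and including the first point with $W_\calD(\theta_t)<n/2$. If there is no such point, let $\cut_\calD(\pi)=\pi$. The next lemma is the key step. Note that both sides are cut using $\calD$.

\begin{lemma}[Cut paths are indistinguishable]
\label{lem:cut}
For all neighbors $\calD,\calD'$ and every event $\calO$,
\[
  \Pr[\cut_\calD(\pi_\calD)\in\calO]\le e^{\eps/2}\Pr[\cut_\calD(\pi_{\calD'})\in\calO]+\delta_0 .
\]
\end{lemma}

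\begin{proof}
Consider the vector field
\[
  h(\theta)=\begin{cases} g_\calD(\theta)&\text{if }W_\calD(\theta)\ge n/2,\\ g_{\calD'}(\theta)&\text{otherwise.}\end{cases}
\]
The paths $\GD(h)$ and $\pi_\calD$ take identical steps until they arrive at a point with $W_\calD<n/2$. Hence $\cut_\calD(\GD(h))=\cut_\calD(\pi_\calD)$. On the other hand, $\|h-g_{\calD'}\|\le20\tau/n$ everywhere, by Lemma~\ref{lem:weights}. Apply Lemma~\ref{lem:gauss} to $h$, $g_{\calD'}$ and the event $\cut_\calD^{-1}(\calO)$. Here $\rho=\eps/(4\sqrt{\log(1/\delta_0)})$ and $\log(1/\delta_0)>6$, so the exponent is at most $\eps^2/192+\sqrt2\,\eps/4\le\eps/2$.
\end{proof}

To prove privacy, we replace $\calD$ by $\calD'$ first in the path and then in the test.

\begin{proposition}
\label{prop:privacy}
Algorithm~\ref{alg:test} is user-level $(\eps,\delta)$-DP.
\end{proposition}

\begin{proof}
Fix neighbors $\calD,\calD'$ and an event $\calO$. Let $\Test_\calD(\pi)\in\{\pi,\bot\}$ be the result of applying the last two lines of the algorithm to a path $\pi$. For each value of $K$, this result is a function of $\cut_\calD(\pi)$. Indeed, either the cut path ends at a point with $W_\calD<n/2\le K$ and the result is $\bot$, or the cut path is all of $\pi$. As $K$ is independent of the paths, Lemma~\ref{lem:cut} gives
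\begin{equation}
\label{eq:swap-path}
  \Pr[\Test_\calD(\pi_\calD)\in\calO]\le e^{\eps/2}\Pr[\Test_\calD(\pi_{\calD'})\in\calO]+\delta_0 .
\end{equation}

Now fix any path $\pi$. By Lemma~\ref{lem:weights}, the numbers $\min_tW_\calD(\theta_t)$ and $\min_tW_{\calD'}(\theta_t)$ differ by at most $4$. With the unclipped threshold $3n/4+\xi$, the probability of each outcome would therefore change by a factor of at most $e^{\eps/2}$. Clipping alters the threshold with probability $p=e^{-\eps n/32}$, and $p\le e^{-\eps}\delta/4$ by~\eqref{eq:users}. Hence
\begin{equation}
\label{eq:swap-test}
  \Pr[\Test_\calD(\pi)\in\calO]\le e^{\eps/2}\big(\Pr[\Test_{\calD'}(\pi)\in\calO]+p\big)+p .
\end{equation}
Average~\eqref{eq:swap-test} over $\pi=\pi_{\calD'}$ and substitute into~\eqref{eq:swap-path}. The resulting factor is $e^\eps$, and the additive term is at most $2e^\eps p+\delta_0\le\delta$.
\end{proof}

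To prove accuracy, we compare the run with runs that have not seen a given user.

\begin{proposition}
\label{prop:utility}
If the items of $\calD$ are i.i.d.\ from $\calP$, then Algorithm~\ref{alg:test} outputs $\GD(\nabla L_\calD)$ with probability at least $1-150/N$.
\end{proposition}

\begin{proof}
Call $\theta$ \emph{$i$-bad} if $\|\nabla L(\theta;Z_i)-\nabla L_\calP(\theta)\|>\tau/2$. Since $1+\sqrt{8\log N}\le4\sqrt{\log N}$, Lemma~\ref{lem:conc} shows that a fixed point is $i$-bad with probability at most $N^{-4}$.

Let $\calD^i$ be $\calD$ with $Z_i$ replaced by a fixed element of $\calZ^m$. Apply Lemma~\ref{lem:cut} to each realization of $(\calD,\calD^i)$, with $\calO$ the set of sequences that contain an $i$-bad point, and average over $\calD$. This gives
\begin{align*}
  \Pr[\cut_\calD(\pi_\calD)\text{ has an $i$-bad point}]
  &\le e^{\eps/2}\Pr[\pi_{\calD^i}\text{ has an $i$-bad point}]+\delta_0\\
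  &\le e^5\,TN^{-4}+N^{-2}\le150/N^2,
\end{align*}
where the second line uses that $\pi_{\calD^i}$ is independent of $Z_i$.

By a union bound over $i$, with probability at least $1-150/N$ no point of $\cut_\calD(\pi_\calD)$ is bad for any user. At each of its points, all the gradients $q_i$ are then within $\tau$ of each other, so $W_\calD=n$ and $g_\calD=\nabla L_\calD$ there. In particular its last point has $W_\calD=n$, so nothing was cut. Thus $\pi_\calD=\GD(\nabla L_\calD)$, and the test passes because $K\le n$.
\end{proof}

\section{Optimal Rates for User-Level DP-SCO}
\label{sec:sco}

By Theorem~\ref{thm:test}, it remains only to analyze ordinary noisy gradient descent. The final algorithm averages the released path.

\begin{algorithm}[ht]
\caption{User-level DP-SCO}
\label{alg:sco}
\textbf{Input:} Dataset $\calD$, privacy parameters $(\eps,\delta)$, a fixed point $\theta_1\in\Theta$\;
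If~\eqref{eq:users} fails, \textbf{return} $\theta_1$\;
Run Algorithm~\ref{alg:test} with constant step size $\eta=R/(NB)$, where $B=\sqrt{11G^2N+d\sigma^2}$\;
\textbf{Return} $\hat\theta=\theta_1$ if its output is $\bot$, and $\hat\theta=\frac1T\sum_{t=1}^T\theta_t$ otherwise\;
\end{algorithm}

\begin{theorem}[User-level DP-SCO]
\label{thm:convex}
For all $0<\eps<10$ and $0<\delta<1$, Algorithm~\ref{alg:sco} is user-level $(\eps,\delta)$-DP. If $n$ satisfies~\eqref{eq:users} and the items of $\calD$ are i.i.d.\ from $\calP$, then
\[
  \E\big[L_\calP(\hat\theta)-L_\calP(\theta^\star)\big]\le
  O\left(GR\left(\frac1{\sqrt{nm}}+\frac{\sqrt{d\log(nm)\log(nm/\delta)}}{n\sqrt m\,\eps}\right)\right).
\]
The algorithm runs for at most $n^2m^2$ rounds. Each round uses $nm$ subgradient evaluations, one projection and $O(nmd+n^2d)$ further operations.
\end{theorem}

\begin{remark}
This contains the guarantee of~\cite[Theorem~4.1]{AL24}. That result has $\log^2(ndm/\delta)$ in place of $\log(nm)\log(nm/\delta)$, and uses $O(n^2m^2+nm\sqrt d)$ rounds of the same cost. It assumes $n\gtrsim\log(mdn/\delta)/\eps$, while~\eqref{eq:users} asks only for $n\gtrsim\log(2/\delta)/\eps$, since $\eps<10$. (If $nm=1$, every point of $\Theta$ meets the risk bound.)
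\end{remark}

Let $\bar\theta(\calD)$ be the average of the path $\GD(\nabla L_\calD)$ with constant step size $\eta$. Both its stability and its convergence come from the fact that $\Pi$ is non-expansive:
\begin{equation}
\label{eq:step}
  \|\Pi(x-\eta a)-\Pi(y-\eta b)\|^2\le\|x-y\|^2-2\eta\langle a-b,x-y\rangle+\eta^2\|a-b\|^2 .
\end{equation}

\begin{lemma}[Stability, after \cite{BFGT20}]
\label{lem:stab}
If $\calD$ and $\calD'$ differ in a single item, then $\|\bar\theta(\calD)-\bar\theta(\calD')\|\le5\eta GN$ for every value of the noise.
\end{lemma}

\begin{proof}
Let $\theta_t,\theta_t'$ be the two paths. Put $u_t=\theta_t-\theta_t'$, $v_t=\nabla L_\calD(\theta_t)-\nabla L_{\calD'}(\theta_t')$ and $A=\max_{t\le T}\|u_t\|$. We have $\|v_t\|\le2G$. By convexity, $\langle\nabla L_\calD(\theta_t)-\nabla L_\calD(\theta_t'),u_t\rangle\ge0$. Also $\|\nabla L_\calD-\nabla L_{\calD'}\|\le2G/N$ everywhere, so $\langle v_t,u_t\rangle\ge-2GA/N$. The noise cancels on the right side of~\eqref{eq:step}, which yields
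\[
  \|u_{t+1}\|^2\le\|u_t\|^2+4\eta GA/N+4\eta^2G^2 .
\]
Summing from $u_1=0$ over at most $T=N^2$ steps gives $A^2\le4(\eta GN)A+4(\eta GN)^2$. Hence $A\le(2+2\sqrt2)\eta GN\le5\eta GN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The output is either constant or a post-processing of Algorithm~\ref{alg:test}, so it is private. The cost of a round can be read off from~\eqref{eq:weights}.

For the risk, we first study $\bar\theta=\bar\theta(\calD)$, and let $\theta_t$ denote the iterates of $\GD(\nabla L_\calD)$. Apply~\eqref{eq:step} with $x=\theta_t$, $a=\nabla L_\calD(\theta_t)+\nu_t$, $y=\theta^\star$ and $b=0$. The noise $\nu_t$ is centered and independent of $(\calD,\theta_t)$, so convexity gives
\[
  2\eta\,\E[L_\calD(\theta_t)-L_\calD(\theta^\star)]\le\E\|\theta_t-\theta^\star\|^2-\E\|\theta_{t+1}-\theta^\star\|^2+\eta^2(G^2+d\sigma^2).
\]
Sum over $t$, and use Jensen's inequality and $\E L_\calD(\theta^\star)=L_\calP(\theta^\star)$, to get
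\begin{equation}
\label{eq:opt}
  \E L_\calD(\bar\theta)-L_\calP(\theta^\star)\le\frac{R^2}{2\eta N^2}+\frac\eta2(G^2+d\sigma^2).
\end{equation}

Next, list the items as $z_1,\dots,z_N$, and let $\bar\theta^{(k)}$ be computed with $z_k$ replaced by a fresh sample. It has the same law as $\bar\theta$ and is independent of $z_k$. By Lemma~\ref{lem:stab},
\begin{equation}
\label{eq:gen}
  \E[L_\calP(\bar\theta)-L_\calD(\bar\theta)]
  =\frac1N\sum_{k=1}^N\E\big[\ell(\bar\theta^{(k)};z_k)-\ell(\bar\theta;z_k)\big]\le5\eta G^2N .
\end{equation}
Adding~\eqref{eq:opt} and~\eqref{eq:gen}, the expected excess risk of $\bar\theta$ is at most $R^2/(2\eta N^2)+\eta B^2/2=RB/N$.

By Theorem~\ref{thm:test}, $\hat\theta=\bar\theta$ except with probability $150/N$. Every point of $\Theta$ has excess risk between $0$ and $GR$. Therefore
\[
  \E\big[L_\calP(\hat\theta)-L_\calP(\theta^\star)\big]\le\frac{RB}{N}+\frac{150\,GR}{N}
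  \le GR\left(\sqrt{\frac{11}{N}}+\frac{640\sqrt{d\log(N)\log(N^2/\delta)}}{n\sqrt m\,\eps}+\frac{150}{N}\right),
\]
where the last step substitutes~\eqref{eq:params}.
\end{proof}

\subsection{Implication for Strongly Convex Functions}

Theorem~\ref{thm:test} allows arbitrary step sizes. We can therefore recover~\cite[Theorem~4.11]{AL24} from a single run, without the localization and the additional users that it requires there. The calculation is in Appendix~\ref{app:strong}.

\begin{theorem}[Strongly convex case]
\label{thm:strong}
Modify Algorithm~\ref{alg:sco} to use the step sizes $\eta_t=\frac{2}{\mu(t+1)}$ and the average $\sum_{t=1}^T\frac{2t}{T(T+1)}\theta_t$. The modified algorithm is user-level $(\eps,\delta)$-DP. If the assumptions of Theorem~\ref{thm:convex} hold and every loss is $\mu$-strongly convex, then
\[
  \E\big[L_\calP(\hat\theta)-L_\calP(\theta^\star)\big]\le
  O\left(\frac{G^2}{\mu}\left(\frac1{nm}+\frac{d\log(nm)\log(nm/\delta)}{n^2m\eps^2}\right)\right).
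\]
\end{theorem}

\section{Conclusion}

The optimal rates for user-level DP-SCO follow from a weighted mean, one Laplace test and the usual analysis of noisy gradient descent. Our argument leaves two questions. The factor $\sqrt{\log(nm)}$ comes from asking that no user ever be an outlier, and we do not know an equally short proof that avoids it. Also, like~\cite{AL24}, we use $(nm)^3$ subgradient evaluations. It would be interesting to see whether a single final test also simplifies the faster minibatch methods of~\cite{LLA24}.

\appendix

\section{Missing Proof in Section~\ref{sec:prelim}}
\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $p_h$ be the joint density of the noisy directions $y_t=h(\theta_t)+\nu_t$, $t\le T$, and define $p_g$ likewise. By~\eqref{eq:gd}, $\theta_t$ is the same function of $y_1,\dots,y_{t-1}$ for both fields. Put $e_t=h(\theta_t)-g(\theta_t)$. Along the run with field $h$,
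\[
  \log\frac{p_h(y)}{p_g(y)}=\sum_{t=1}^T\frac{\|e_t+\nu_t\|^2-\|\nu_t\|^2}{2\sigma^2}\le\frac{\rho^2}{2}+M,
  \qquad M:=\sum_{t=1}^T\frac{\langle e_t,\nu_t\rangle}{\sigma^2}.
\]
Given the past, each term of $M$ is a centered Gaussian of variance at most $\rho^2/T$. Hence $\E e^{\lambda M}\le e^{\lambda^2\rho^2/2}$ for all $\lambda$, and Markov's inequality gives $\Pr[M>\rho\sqrt{2\log(1/\delta_0)}]\le\delta_0$. So $p_h\le e^{\rho^2/2+\rho\sqrt{2\log(1/\delta_0)}}\,p_g$ outside a set of $p_h$-probability at most $\delta_0$. Integrate over the sequences $y$ whose path lies in $\calO$.
\end{proof}

\section{Missing Proof in Section~\ref{sec:sco}}
\label{app:strong}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Privacy again follows from Theorem~\ref{thm:test}. Let $\theta_t$ be the iterates of $\GD(\nabla L_\calD)$ with the new step sizes, and let $\bar\theta$ be their weighted average. Put $r_t=\E\|\theta_t-\theta^\star\|^2$ and $V=G^2+d\sigma^2$. By~\eqref{eq:step} and strong convexity,
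\[
  \E[L_\calD(\theta_t)-L_\calD(\theta^\star)]\le\frac{(1-\mu\eta_t)r_t-r_{t+1}}{2\eta_t}+\frac{\eta_tV}{2}
  =\frac\mu4\big((t-1)r_t-(t+1)r_{t+1}\big)+\frac{V}{\mu(t+1)}.
\]
After multiplication by $t$ the terms in $r_t$ telescope. Jensen's inequality then gives $\E L_\calD(\bar\theta)-L_\calP(\theta^\star)\le2V/(\mu N^2)$.

For stability, use the notation of Lemma~\ref{lem:stab}. Strong convexity gives
\[
  \langle v_t,u_t\rangle\ge\mu\|u_t\|^2-\frac{2G\|u_t\|}{N}\ge\frac\mu2\|u_t\|^2-\frac{2G^2}{\mu N^2}.
\]
Insert this in~\eqref{eq:step} and multiply by $t(t+1)$. For $t\le N^2$ we obtain
\[
  t(t+1)\|u_{t+1}\|^2\le(t-1)t\|u_t\|^2+\frac{8tG^2}{\mu^2N^2}+\frac{16G^2}{\mu^2}\le(t-1)t\|u_t\|^2+\frac{24G^2}{\mu^2}.
\]
Summing gives $t\|u_t\|^2\le24G^2/\mu^2$ for all $t\le T$. By Jensen's inequality, the squared distance between the two weighted averages is at most $48G^2/(\mu^2N^2)$. The identity in~\eqref{eq:gen} now yields $\E[L_\calP(\bar\theta)-L_\calD(\bar\theta)]\le7G^2/(\mu N)$.

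Finally, every $\theta\in\Theta$ satisfies $L_\calP(\theta)-L_\calP(\theta^\star)\le G\|\theta-\theta^\star\|-\frac\mu2\|\theta-\theta^\star\|^2\le G^2/(2\mu)$. Since $\hat\theta=\bar\theta$ except with probability $150/N$,
\[
  \E\big[L_\calP(\hat\theta)-L_\calP(\theta^\star)\big]\le\frac{2(G^2+d\sigma^2)}{\mu N^2}+\frac{7G^2}{\mu N}+\frac{75G^2}{\mu N}.
\]
Substituting~\eqref{eq:params} gives the stated bound.
\end{proof}

\end{document}
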